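# Lower bounds on the sample size in randomized multidimensional search

Claude

*Autonomous unpublished manuscript*

The linear programming algorithm of Dyer and Frieze samples $O(d^2\log d)$ of $n$ hyperplanes in $\mathbb R^d$ and triangulates the cell of a hidden point by pulling vertices. It relies on the simplex around this point being cut by at most $n/2$ hyperplanes. We show that this sample size has the right order when the vertices are pulled in random order. For each $\varepsilon>0$ and all large $d$, there is an input, with repeated hyperplanes, on which every sample size between $d^{1+\varepsilon}$ and $c_\varepsilon d^2\log d$ leaves the simplex cut by at least $(1-\varepsilon)n$ hyperplanes with high probability. We prove a corresponding bound of order $d^2$ for every local pulling rule, a class which includes the bottom-vertex rule. Without pulling, $O(d\log^2 d)$ samples suffice to cover the bounded cells by good simplices spanned by their vertices.

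*Key words:* Linear programming, random sampling, pulling triangulation, lower bound.

## 1. Introduction

In [6], Dyer and Frieze applied Clarkson's sampling method [1] to the search problem underlying Megiddo's linear programming algorithm [12]. They sample $r$ of the $n$ hyperplanes and divide the cell containing the optimum into simplices, by coning recursively from arbitrary vertices. This operation is known as *pulling*. Their key lemma shows that, for a suitable $r=O(d^2\log d)$, it is likely that no simplex is cut by more than $n/2$ hyperplanes. A search then uses $O(dr)$ oracle calls, and this accounts for their expected running time of $O((c\log d)^d(d!)^3n)$. In this note we ask how far $r$ can be reduced.

Two later results are relevant. Ezra, Har-Peled, Kaplan and Sharir [7, Corollary 3.4] showed that $r=O(d^2)$ suffices if the bottom vertex of each face is pulled. They use the theory of Clarkson and Shor [2], and the fact that a simplex is then defined by at most $d(d+3)/2$ hyperplanes. In the other direction, Csikós, Kupavskii and Mustafa [3] showed that the set system induced on hyperplanes by *all* simplices has VC-dimension $\Theta(d^2\log d)$. This concerns the worst simplex missed by the sample, and the result of [7] shows that a triangulation may avoid such simplices. We know of no earlier matching lower bounds on $r$ for the triangulations themselves.

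Our main result, Theorem 3.1, is that the sample size in [6] has the right order for almost all pulling orders. This holds although the vertices of every pulling simplex are determined by $O(d^2)$ hyperplanes. Theorem 4.1 gives a lower bound of order $d^2$ for every *local* rule, that is, every rule whose choice of vertex survives the addition of constraints which are slack there. Hence the $O(d^2)$ bound of [7] is also tight. Theorem 4.2 shows that simplices spanned by vertices of the cell can do much better if they need not come from pulling.

These results concern the sample size only. They are not lower bounds for linear programming, or for the search problem, where other methods use fewer oracle calls [10].

## 2. The sampling problem

Let $S$ be a list of affine functions $h_1,\dots,h_n$ on $\mathbb R^d$, and let $x_0$ satisfy $h_i(x_0)>0$ for all $i$. A hyperplane may occur several times in $S$. (Multiplying the copies by different positive constants makes the functions distinct.) A function *cuts* a convex set if it takes both positive and negative values on it. We study the following experiment, which is the geometric part of the algorithm in [6].

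*Step 0.* Draw a uniformly random $r$-element sample $R$ from $S$.

*Step 1.* Form the cell $P=\{x: h(x)\ge0 \text{ for all } h\in R\}$.

*Step 2.* If $P$ is bounded, select a vertex $z(F)$ of each nonempty face $F$. Form the simplex $\operatorname{conv}\{z(F_0),\dots,z(F_d)\}$ for every chain in which $F_0=P$ and $F_{j+1}$ is a facet of $F_j$ not containing $z(F_j)$.

These simplices cover $P$ and have disjoint interiors. Let CUT be the number of members of $S$ which cut the simplex containing $x_0$. If there are several such simplices we take the smallest value, and if $P$ is unbounded we put $\mathrm{CUT}=0$. Both conventions favour the algorithm. Lemma 2.1 of [6] gives
$$\Pr(\mathrm{CUT}>n/2)\le 2^{-d(d+1)}\quad\text{for } r=\lceil(3\log d+6)d(d+1)\rceil, \tag{2.1}$$
however the vertices are selected. Logarithms are natural unless a base is shown.

The *random rule* orders the vertices of $P$ uniformly at random, and takes $z(F)$ to be the first vertex of $F$. A simplex factor in $P$ makes this rule easy to follow.

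**Lemma 2.1.** *Let $P=\Delta\times Q$, where $\Delta$ is a $k$-simplex and $Q$ is a polytope with $-\frac14Q\subseteq\operatorname{int}Q$. Let $x_0=(\lambda,0)$, where $\lambda$ is the barycentre of $\Delta$, and let $1\le s\le(k+1)/5$. Under the random rule, the simplices containing $x_0$ all have the same first $s$ vertices. The $Q$-components of these are independent, uniformly distributed vertices of $Q$.*

**Proof.** Put $F_0=P$ and $z_j=z(F_{j-1})$. Let $F_j=\Delta_j\times Q$, where $\Delta_j$ is the face of $\Delta$ which omits the $\Delta$-components of $z_1,\dots,z_j$. For $j\le s$ put
$$x_j=\frac{(k+1)x_0-z_1-\dots-z_j}{k+1-j}.$$
The $\Delta$-component of $x_j$ is the barycentre of $\Delta_j$. Its $Q$-component lies in $-\alpha Q$, where $\alpha=j/(k+1-j)\le\frac14$. The hypothesis implies $0\in\operatorname{int}Q$, so this component is interior to $Q$. Thus $x_j$ is in the relative interior of $F_j$.

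Now $x_{j-1}$ lies strictly between $z_j$ and $x_j$. Hence the ray from $z_j$ through $x_{j-1}$ leaves $F_{j-1}$ at $x_j$, which lies on no facet of $F_{j-1}$ except $F_j$. By induction, the chain of any simplex containing $x_0$ begins with $F_0,\dots,F_s$.

Finally, $z_1,\dots,z_j$ precede all vertices of $F_j$ in the order. Permuting the ranks of the latter vertices leaves $z_1,\dots,z_j$ unchanged. So, given $z_1,\dots,z_j$, the vertex $z_{j+1}$ is uniform among the vertices of $\Delta_j\times Q$. □

## 3. Pulling in random order

**Theorem 3.1.** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $d$ there are arbitrarily long lists $S$, and a point $x_0\in\mathbb R^d$, such that under the random rule*
$$\Pr\big(\mathrm{CUT}\ge(1-\varepsilon)n\big)\ge1-\exp(-d^{c})\quad\text{whenever } d^{1+\varepsilon}\le r\le c\,d^2\log d .$$

The lower limit on $r$ ensures that the sample contains a certain bounding frame. The frame has very many vertices, grouped in clusters which represent words. Each other hyperplane removes the words containing one short pattern. A sample removes most of the words, but the surviving clusters are so large that they still contain most vertices of each factor of the cell. A random vertex therefore represents surviving words, and violates every hyperplane whose pattern occurs in them. The use of a product of small blocks follows the lower bounds for $\varepsilon$-nets in [3, 11].

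**Proof.** It is enough to take $\varepsilon<\frac15$ and obtain $\mathrm{CUT}\ge(1-5\varepsilon)n$. Implied constants may depend on $\varepsilon$, and limits are as $d\to\infty$. Put
$$t=\lceil4/\varepsilon\rceil,\qquad s=\lfloor d/10\rfloor,\qquad M=\lfloor(\varepsilon^2s/4)^{1/t}\rfloor,\qquad W=M^2 .$$
Let $q$ be the largest integer such that $L=\binom{q-1}{t-1}\le\frac12\log_2M$, and put
$$K=\binom qt=\frac{qL}{t},\qquad B=\lfloor d/(4q)\rfloor,\qquad k=d-2qB\ge d/2 .$$
Then
$$M^t=\Theta(d),\qquad L=\Theta(\log d),\qquad q=O(\sqrt{\log d}\,),\qquad (2K^2)^q=M^{o(1)}. \tag{3.1}$$

*The polygon.* Let $p_1,\dots,p_M$ be equally spaced on the unit circle. The functions $\varphi_a(y)=1-p_a^{\mathrm T}y$ are nonnegative on the unit disc. Choose $\theta\in(0,\frac12)$ so small that the caps
$$C_a=\{y:\|y\|\le1,\ \varphi_a(y)\le\theta\}$$
are pairwise disjoint. For each $a$ choose $W$ points of the circle, including $p_a$, at which $\varphi_a<\theta/t$. Let $\Pi$ be the convex hull of these $MW$ points.

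An edge of $\Pi$ is *short* if its ends lie in the same cap. The other $M$ edges are *long*. A point on a short edge in $C_a$, possibly an endpoint, has *letter* $a$. At such a point $\varphi_a<\theta/t$, and $\varphi_{a'}>\theta$ for all $a'\ne a$.

*A block.* A *word* assigns letters from $\{1,\dots,M\}$ to the positions $1,\dots,q$. A *pattern* $\tau$ assigns letters to exactly $t$ positions. Each word contains $K$ patterns, of which $L$ involve any given position. Each word is spelt by $W^q$ vertices of $\Pi^q$. For $y=(y_1,\dots,y_q)\in(\mathbb R^2)^q$ define
$$h_\tau(y)=\sum_{(i,a)\in\tau}\varphi_a(y_i)-\theta .$$
If $y\in\Pi^q$ has letters in all the positions of $\tau$, then
$$h_\tau(y)<0 \text{ if these letters agree with }\tau,\qquad h_\tau(y)>0\text{ otherwise.} \tag{3.2}$$

*The input.* Write $\mathbb R^d=\mathbb R^k\times(\mathbb R^{2q})^B$. Let $\Delta$ be a simplex in $\mathbb R^k$ with barycentre $\lambda$, and put $x_0=(\lambda,0)$. The *frame* consists of the functions defining the facets of $\Delta\times(\Pi^q)^B$. Their number is
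$$f=k+1+qBM^3\le dM^3\le d^{1+3\varepsilon/4}.$$
We also use every function $h_\tau$ in each of the $B$ blocks. By (3.1), their number is
$$T=BKM^t=\Theta(d^2\log d).$$
For any positive integer $\mu$, let $S$ contain each pattern function $\mu$ times and each frame function $\mu\lfloor\varepsilon T/f\rfloor$ times. Then $\mu T\le n\le(1+\varepsilon)\mu T$, and each frame function makes up at least a fraction $\varepsilon/(4f)$ of $S$. We prove the result for $d^{1+\varepsilon}\le r\le\varepsilon T$.

*The sample.* Suppose first that the members of $S$ are put into $R$ independently, each with probability $r/n$. Some frame function is missing with probability at most $f\exp(-\varepsilon r/(4f))$. We condition on none being missing.

Call a pattern of a block *marked* if its function occurs in $R$. The marks are independent, each with probability $\delta\le\mu r/n\le\varepsilon$. The cell is $P=\Delta\times Q$, where $Q=Q_1\times\dots\times Q_B$ and
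$$Q_b=\{y\in\Pi^q:\ h_\tau(y)\ge0\text{ for all }\tau\text{ marked in block }b\}.$$
A point with all $\|y_i\|\le\frac14$ is interior to $\Pi^q$ and makes every $h_\tau$ positive. So Lemma 2.1 applies. Let $z_1,\dots,z_s$ be the vertices it provides.

Fix a block $b$ and a pattern $\tau$. Let $V$ be the number of vertices of $Q_b$, and let $V_\tau$ be the number at which $h_\tau<0$. Put $\nu=(MW)^q(1-\delta)^K$. By Lemma 3.1 below and Markov's inequality, with probability at least $1-2\varepsilon-o(1)$ we have both $V\le2\nu/\varepsilon$ and $V_\tau\ge\nu/(2M^t)$. In that case
$$\frac{V_\tau}V\ge\frac{\varepsilon}{4M^t}\ge\frac1{\varepsilon s},$$
so $h_\tau$ is negative at some $z_j$, except with conditional probability at most $e^{-1/\varepsilon}\le\varepsilon$.

Let $X_b$ be the fraction of the pattern functions of block $b$ which are negative at some $z_j$. We have shown that $E(X_b)\ge1-3\varepsilon-o(1)$. The $X_b$ are independent, since the marks are independent and a uniform vertex of a product has independent components. By Hoeffding's inequality [9], the mean of $B$ independent variables in $[0,1]$ falls short of its expectation by $a$ or more with probability at most $e^{-2a^2B}$. Hence the mean of the $X_b$ is at least $1-4\varepsilon$, except with probability at most $e^{-\varepsilon^2B}$.

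A function which is positive at $x_0$ and negative at some $z_j$ cuts every simplex containing $x_0$. So, outside the exceptional events,
$$\mathrm{CUT}\ge(1-4\varepsilon)\mu T\ge(1-5\varepsilon)n .$$

To recover Step 0 we condition on $|R|=r$. This is the most likely value of $|R|$. By Chebyshev's inequality, at most $5\sqrt r$ values carry probability at least $\frac34$, so $\Pr(|R|=r)\ge1/(7\sqrt r)$. The exceptional probability for Step 0 is therefore at most
$$7\sqrt r\,\Big(f\exp(-\varepsilon d^{\varepsilon/4}/4)+e^{-\varepsilon^2B}\Big)\le\exp(-d^{\varepsilon/5})$$
for large $d$. □

**Lemma 3.1.** *In the notation above, and uniformly for $0\le\delta\le\varepsilon$,*

(i) $E(V)=(1+o(1))\nu$,

(ii) $\Pr\big(V_\tau\ge\nu/(2M^t)\big)\ge1-\delta-o(1)$.

**Proof.** Since $\delta\le\frac12$, the choice of $q$ gives
$$(1-\delta)^{-L}\le M^{1/2}. \tag{3.3}$$

(i) By (3.2), a vertex of $\Pi^q$ belongs to $Q_b$ exactly when its word contains no marked pattern. The expected number of such vertices is $\nu$.

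Let $v$ be any other vertex of $Q_b$, and let $G=G_1\times\dots\times G_q$ be the smallest face of $\Pi^q$ containing it. Then $1\le\dim G\le2q$, and $v$ is the unique point of $\operatorname{aff}G$ at which some $\dim G$ marked functions vanish. Let $J$ be the set of positions $i$ for which $G_i$ is a long edge or $\Pi$ itself. The positions outside $J$ have letters, and these are determined by $G$. By (3.2), $J$ is nonempty, and the letters outside $J$ contain no marked pattern.

We make three estimates for the case $|J|=j$.

(a) There are at most $\binom qj(M+1)^j(2MW)^{q-j}\le q^j(2M)^qW^{q-j}$ choices of $G$.

(b) For a given $G$, the letters outside $J$ contain at least $K-jL$ patterns. By (3.3), the probability that none is marked is at most $(1-\delta)^KM^{j/2}$.

(c) For a given $G$ there are at most $M^jK^{2q}$ possible points $v$. To see this, complete the letters to a word by assigning to each $i\in J$ the index of the cap containing $v_i$, or the letter $1$ if there is no such cap. If $h_{\tau'}(v)=0$, then $v_i\in C_a$ for every $(i,a)\in\tau'$. Thus $\tau'$ is one of the $K$ patterns of the completed word. There are $M^j$ completions, and $v$ is determined by $\dim G\le2q$ of these patterns.

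The expected number of these other vertices is therefore at most
$$\nu\,(2K^2)^q\sum_{j\ge1}\Big(\frac{qM^{3/2}}{W}\Big)^j=\nu\,M^{-1/2+o(1)},$$
using $W=M^2$ and (3.1).

(ii) Let $Y$ count the words which contain $\tau$ and in which all the other patterns are unmarked. Then $E(Y)=M^{q-t}(1-\delta)^{K-1}$.

Among ordered pairs of words containing $\tau$, the proportion agreeing in exactly $j$ further positions is at most $\binom{q-t}jM^{-j}$. Such a pair shares at most $jL$ patterns besides $\tau$, since each of these involves one of the $j$ positions. By (3.3),
$$\frac{E(Y^2)}{E(Y)^2}\le\sum_j\binom{q-t}jM^{-j}(1-\delta)^{-jL}\le(1+M^{-1/2})^q=1+o(1).$$
Hence $Y\ge\frac12E(Y)$ with probability $1-o(1)$. If also $\tau$ is unmarked, then $V_\tau\ge W^qY\ge\nu/(2M^t)$. □

Thus the sample size in (2.1) has the right order for the random rule. The pulling order can even be fixed before the sample is drawn. A random order of all vertices of the arrangement of $S$ induces a random order of the vertices of $P$. By Markov's inequality, all but an $o(1)$ fraction of these fixed orders give $\mathrm{CUT}\ge(1-\varepsilon)n$ with probability $1-o(1)$, for every $r$ in the stated range.

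## 4. Two other choices of simplex

The bottom-vertex rule escapes Theorem 3.1, and we might hope that a similar rule would do better still. Consider a rule which assigns a vertex $z(F)$ to every polytope $F\subset\mathbb R^d$, of any dimension. We call it *local* if it satisfies

**L:** if $F'\subseteq F$, and $F'$ coincides with $F$ in a neighbourhood of $z(F)$, then $z(F')=z(F)$.

The lexicographically smallest vertex gives a local rule, even if the coordinate system depends arbitrarily on $\operatorname{aff}F$. We assume no continuity or measurability. Instead we use a Ramsey argument, in the spirit of Yao [13], to find inputs on which the rule behaves uniformly. We need Gallai's theorem [8]:

*For every finite $X\subset\mathbb Z^p$ and every number of colours, there is a finite $Y\subset\mathbb Z^p$ such that each colouring of $Y$ has a monochromatic subset $a+\kappa X$, with $\kappa$ a positive integer.*

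**Theorem 4.1.** *Fix $d\ge2$, a local rule, and a rational $\varepsilon\in(0,1)$. Put $N=d(d+1)/2$. There are arbitrarily long lists $S$, and a point $x_0$, such that the following hold for all $r<n$, where $\psi=(d+1)e^{-\varepsilon r/(d+1)}$.*

(a) *With probability at least $1-\psi$, we have $\mathrm{CUT}\ge(1-\varepsilon)(1-r/N)\,n$.*

(b) $\displaystyle E(\mathrm{CUT})\ge(1-\psi)\big(1-e^{-(1-\varepsilon)r/N}\big)\,N\,\frac{n-r}{r+1}.$

**Proof.** Use barycentric coordinates $\lambda_0,\dots,\lambda_d$ with respect to a simplex with vertices $e_0,\dots,e_d$. Let $x_0$ be its barycentre, and put $u_j=1-2\lambda_j$. We identify an affine function with the row of its values at $e_0,\dots,e_d$.

If a $(d+1)\times(d+1)$ matrix $G$ is close to the identity, its rows are nonnegative precisely on a simplex $\Delta(G)$. Vertex $j$ of this simplex is the common zero of the rows other than row $j$, and is close to $e_j$. Choose a neighbourhood $\mathcal N$ of the identity so small that:

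(i) all rows of matrices in $\mathcal N$ are positive at $x_0$;

(ii) for $G\in\mathcal N$, at vertex $j$ of $\Delta(G)$ we have $u_j<0$, and $u_i>0$ for $i\ne j$;

(iii) if $w_j$ is vertex $j$ of $\Delta(G^j)$, where $G^0,\dots,G^d\in\mathcal N$, then $x_0$ is interior to $\operatorname{conv}\{w_0,\dots,w_d\}$.

Colour $G\in\mathcal N$ by recording, for each nonempty $I\subseteq\{0,\dots,d\}$, the index of the vertex which the rule selects in the face of $\Delta(G)$ with vertex set $I$. There are finitely many colours.

For a positive integer $m$, let $X$ be the set of matrices in which every row has the form $lu_j$, with $0\le l\le m$ an integer and $0\le j\le d$. Scale and translate the set $Y$ of Gallai's theorem into $\mathcal N$. We obtain $G$ and $\eta>0$ such that the matrices in $G+\eta X$ lie in $\mathcal N$ and all have the same colour. After relabelling, we may assume that this colour selects vertex $j$ in the face $\{j,\dots,d\}$, for every $j$.

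The frame consists of the rows $g_0,\dots,g_d$ of $G$, each repeated $\mu$ times. The rest of $S$ consists of $N$ *classes*, one for each pair $j<b$. Class $(b,j)$ contains the functions
$$g_b+\eta lu_j\qquad(l=1,\dots,m).$$
We take $m$ and $\mu$, as large as we please, so that $(d+1)\mu=\varepsilon n$. Then $m/n=(1-\varepsilon)/N$.

The sample contains every $g_b$ with probability at least $1-\psi$. Suppose that it does. Let $l_{bj}$ be the largest $l$ sampled in class $(b,j)$, or $0$ if there is none. Let $G^j$ have rows $g_b$ for $b\le j$ and $g_b+\eta l_{bj}u_j$ for $b>j$. All these rows occur in $R$, and $G^j\in G+\eta X$.

Let $w_j$ be vertex $j$ of $\Delta(G^j)$. For $b>j$ and $0\le l\le m$,
$$(g_b+\eta lu_j)(w_j)=\eta\,(l-l_{bj})\,u_j(w_j). \tag{4.1}$$
By (ii), this is positive for $l<l_{bj}$ and negative for $l>l_{bj}$. Taking $l=0$, we see that $g_b(w_j)\ge0$ for all $b$. Hence, by (ii) again, every function in a class $(b,i)$ with $i\ne j$ is positive at $w_j$. So every sampled function which is not a row of $G^j$ is positive at $w_j$.

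Put $F_j=P\cap\{g_0=\dots=g_{j-1}=0\}$. We have shown that $F_j$ lies in the face $\{j,\dots,d\}$ of $\Delta(G^j)$, and coincides with it near $w_j$. Thus $\dim F_j=d-j$, and L gives $z(F_j)=w_j$. Also $w_j\notin F_{j+1}$ for $j<d$, since $g_j(w_j)>0$. Therefore $\operatorname{conv}\{w_0,\dots,w_d\}$ is one of the simplices of Step 2. By (iii) it is the only one containing $x_0$. By (4.1) it is cut by every member of class $(b,j)$ with $l>l_{bj}$.

At least $N-r$ classes are missed entirely by $R$, which gives (a).

For (b), the $i$th highest member of a class cuts the simplex if $R$ contains every frame function and avoids the $i$ highest members of that class. Conditioning on the latter event preserves the bound $\psi$ on missing a frame function. So, if $\psi\le1$,
$$E(\mathrm{CUT})\ge(1-\psi)N\sum_{i=1}^m\frac{\binom{n-i}r}{\binom nr}
=(1-\psi)N\,\frac{n-r}{r+1}\left(1-\frac{\binom{n-m}{r+1}}{\binom n{r+1}}\right).$$
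The last ratio is at most $e^{-rm/n}$, which gives (b). If $\psi>1$ there is nothing to prove. □

Part (a) shows that, for large $d$, each local rule has an input on which $\mathrm{CUT}>n/2$ with high probability for all $d\log^2d\le r\le d^2/5$.

Part (b) also determines a constant. For the bottom-vertex rule, the standard backward argument gives
$$E(\mathrm{CUT})\le\frac{d(d+3)}2\cdot\frac{n-r}{r+1},$$
because at most $d(d+3)/2$ members of a sample of size $r+1$ change the simplex when deleted (see [2, 7]). The ratio of this bound to that in (b) tends to $1$ as $d$ and $r/d^2$ tend to infinity. In this range the bottom-vertex rule is therefore asymptotically optimal among local rules.

We now drop pulling, but keep the requirement that the simplex be spanned by vertices of the cell. We use a theorem of Dobbins [4], in the form given by Dobbins and Frick [5, Theorem 1.1]:

*Every point of a $k$-polytope is the midpoint of a point in a $\lfloor k/2\rfloor$-face and a point in a $\lceil k/2\rceil$-face.*

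**Theorem 4.2.** *Let $d\ge2$, $D=d\lceil\log_2d\rceil+2d$, and $2D\log_2(4D)\le r\le n$. For any $S$, the following holds with probability at least $1-2^{-D}$. Every point of every bounded $d$-dimensional cell of the arrangement of $R$ lies in a simplex, possibly of lower dimension, which is spanned by vertices of that cell and is cut by at most $n/2$ members of $S$.*

**Proof.** Apply the quoted theorem to a point $x$ of a cell, then to the two resulting points in their faces, and so on until only edges remain. The shape of this recursion depends only on $d$. There are $\lceil\log_2d\rceil$ rounds, and the dimensions of the current faces always sum to $d$. So $x$ lies in the convex hull $C$ of the ends of $d$ edges.

Given the affine hull of a $k$-face, the affine hulls of its two subfaces are specified by $\lceil k/2\rceil+\lfloor k/2\rfloor=k$ further members of $R$. The ends of each edge need two more. Thus $C$ is determined by a sequence of members of $R$, of a fixed length at most $D$. No member of $R$ cuts $C$, since $C$ lies in a cell.

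We now count as in [1, 6]. Draw $R$ in order, fix one of the at most $r^D$ sequences of positions, and condition on the functions in those positions. Suppose they determine a hull $C$ which is cut by more than $n/2$ members of $S$, but by none of these functions. The remaining draws all fail to cut $C$ with probability at most $2^{-(r-D)}$. Hence the probability that any hull produced above is cut by more than $n/2$ members is at most $r^D2^{D-r}$. The hypothesis on $r$ implies $r\ge D\log_2(4r)$, so this is at most $2^{-D}$.

Finally, Carathéodory's theorem gives a simplex which contains $x$ and is spanned by vertices of $C$. □

A bounded cell requires $r\ge d+1$, so this sample size is within a factor $O(\log^2d)$ of the best possible. However, the simplices in Theorem 4.2 may overlap, and we claim no bound on the number of oracle calls needed to find one. We leave open whether a triangulation, or a pulling rule which is neither random nor local, can always succeed with a sample of size $o(d^2)$.
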